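# LIMITS OF EXACT SS/TDMA TRAFFIC ASSIGNMENT: A $2^{\Omega(n^2)}$ LOWER BOUND FOR COLUMN AND RYAN–FOSTER BRANCHING, AND NP-HARDNESS ON TREES

Claude

*Autonomous unpublished manuscript*

Abstract. — *Minoux (1986) bounded the length of an unsplit SS/TDMA schedule by a set covering relaxation, found the bound exact in all his tests, and proposed its use in branch and bound. We construct $n\times n$ traffic matrices on which every search tree that proves optimality with this bound, branching on columns or on pairs of entries in any combination, has $2^{\Omega(n^2)}$ leaves. No complexity assumption is needed, and the exponent has the same order as that of plain dynamic programming. The underlying construction packs any 3-SAT formula with $\mu$ clauses into a matrix of order $O(\sqrt\mu)$. We also show that the problem is strongly NP-hard when the nonzero entries form a tree, which answers a question of Lucarelli, Milis and Paschos.*

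Keywords: Traffic assignment; set covering; branch and price; max edge colouring; lower bounds.

Résumé. — *On construit des matrices de trafic $n\times n$ pour lesquelles toute preuve d'optimalité par la borne de recouvrement de Minoux, avec séparation sur les colonnes ou sur les paires de termes, comporte $2^{\Omega(n^2)}$ feuilles. On montre aussi que le problème est fortement NP-difficile sur les arbres.*

## 1. INTRODUCTION

A switching satellite serves $n$ earth stations by running through a sequence of modes, each of which connects transmitters to receivers one to one. When traffic blocks may not be split, a mode lasts as long as its longest block. One wants to carry a given traffic matrix in the least total time. In graph terms, this is *max edge colouring* of a simple bipartite graph.

Minoux (1986) wrote the problem as a set covering program with one column per mode, and solved its relaxation by column generation. The bound equalled the integer optimum in all his examples, and he suggested that a tree search built on it would solve much larger instances. Ribeiro, Minoux and Penna (1989) developed an exact method on this basis.

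The problem is NP-hard (Rendl 1985), even to approximate within a factor below $7/6$ (de Werra *et al.* 2009). However, the reductions known to us use at least a constant number of stations per clause. They are therefore compatible with a running time of $2^{O(n)}$, whereas dynamic programming over sets of entries takes time $2^{O(n^2)}$. The unconditional lower bounds for branch and bound of Jeroslow (1974) and of Dey, Dubey and Molinaro (2023) concern other programs.

The closest earlier result is due to Kowalik and Socała (2018). They encode a formula with $\mu$ clauses as a list edge colouring problem on $O(\sqrt\mu)$ vertices. Their lists are arbitrary, and each variable has colours of its own. Neither device is available here. A traffic matrix offers only $O(n)$ useful modes, and the lists are nested, since a block fits in every mode that is long enough. Kowalik and Socała draw their conclusion from the Exponential Time Hypothesis, which is reported to have been refuted in October 2026 (see arXiv:2612.19657). We do not assume it.

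We show that $O(\sqrt\mu)$ stations suffice nevertheless (Theorem 1). From this construction we derive our main result (Theorem 2): with column and Ryan–Foster branching, raising Minoux's bound by any amount can require $2^{\Omega(n^2)}$ nodes.

We then turn to very sparse traffic. Max edge colouring of trees has an approximation scheme (Lucarelli and Milis 2011), but its complexity was left open there and by Lucarelli, Milis and Paschos (2009). We know of no later solution. Theorem 3 shows that it is strongly NP-hard.

## 2. SCHEDULES, DEADLINES AND PALETTES

Let $T$ be a nonnegative square matrix. An *entry* is a cell $e$ with $t_e>0$, and a *line* is a row or a column. A *mode* is a set $P$ of entries with at most one in each line. Its cost $\|P\|$ is its largest value. A *schedule* is a partition of the entries into modes, and $z_I^*$ is the least total cost of a schedule. Minoux's bound is

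$$z_c^*=\min\Big\{\sum_P\|P\|\,x_P\ :\ \sum_{P\ni e}x_P=1\ \text{ for every entry } e,\quad x\ge0\Big\}.\tag{1}$$

Covering inequalities give the same value, because subsets of modes are modes. Let $z_L$ be the largest line sum. A mode meets a line at most once, so $z_L\le z_c^*\le z_I^*$.

We specify matrices by giving each entry a *deadline* $d(e)\in[K]=\{1,\dots,K\}$ and setting

$$t_e=K+1-d(e),\qquad Z=K(K+1)/2 .$$

A *colouring* gives each entry $e$ a colour in $[d(e)]$, with distinct colours in each line. A *fractional colouring* spreads a unit weight for each $e$ over $[d(e)]$, so that each colour has weight at most 1 in each line. An *anchor* is a line with exactly one entry of each deadline. In any colouring, the entries of an anchor receive their deadlines as colours.

LEMMA 1. — *Suppose that $T$ has an anchor. Then $z_L\ge Z$, and $z_I^*=Z$ if and only if a colouring exists. If a fractional colouring exists, then $z_L=z_c^*=Z$.*

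*Proof.* — The anchor has sum $Z$. In a colouring, colour $c$ forms a mode of cost at most $K+1-c$, so the total cost is at most $Z$.

Conversely, in any schedule the anchor entry with deadline $c$ lies in a mode $P_c$ of cost at least $K+1-c$, and these modes are distinct. If the total cost is $Z$, all these inequalities are tight and there is no other mode. Giving colour $c$ to $P_c$ then respects the deadlines.

In a fractional colouring, the weights of colour $c$ form a doubly substochastic matrix. This matrix is a convex combination of modes (possibly empty) in its support, each of cost at most $K+1-c$. Summing over $c$ gives a solution of (1) of cost at most $Z$. □

We shall also want to restrict each line to a prescribed set of colours, its *palette*. Forcing colours by bounds on the edges is a known device (see Turner 2015). The next lemma shares the forcing lines, so that few are needed.

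LEMMA 2. — *A $q\times q$ array with deadlines and palettes in $[K]$, where $K\le q$, extends to a $3q\times3q$ array without palettes in which every new entry lies in an anchor. Giving each new entry its deadline as colour causes no conflict among the new entries, and leaves exactly the colours of its palette free in each original line.*

*Proof.* — Index the rows by $\mathbb Z_q$. Add a twin of each row, and $q$ new columns indexed by $\mathbb Z_q$. For each original row $\rho$ and each $c\in[K]$, put an entry of deadline $c$ in the new column $\rho+c$. Place it in row $\rho$ if $c$ is outside the palette of $\rho$, and in the twin of $\rho$ otherwise.

No cell is used twice, since $K\le q$. Each new column is an anchor, and row $\rho$ and its twin together receive each colour once. Treat the original columns symmetrically. □

## 3. PACKING A SPARSE SYSTEM INTO A SMALL MATRIX

An *exact system* consists of $N$ equations $\sum_{y\in C}y=1$. Each equation has two to four distinct variables, and each variable occurs in one to four equations. An *incidence* is a pair $(y,C)$ with $y\in C$. Put $s=\lceil\sqrt N\rceil$ and $m=16s$.

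The first step is a greedy argument of the kind used for harmonious colourings (Lee and Mitchem 1987).

LEMMA 3. — *One can choose labels $k(y),l(C)\in[m]$ in polynomial time so that distinct incidences have distinct pairs $(k(y),l(C))$.*

*Proof.* — Label the equations in turn. Avoid the labels of the at most 12 equations that share a variable with the current one, and the at most $s$ labels already used $s$ times.

Call two variables rivals if they occur in equations with the same label. A variable has fewer than $4\cdot s\cdot4=m$ rivals other than itself, so the variables can be labelled greedily with rivals labelled differently. Two distinct incidences with the same $l$ involve distinct variables, and these are rivals. □

We use $K=7m$ colours, divided into intervals called *groups*:

$$A_k=\{2k-1,2k\},\qquad B_l=\{b_l-4,\dots,b_l\},\quad b_l=2m+5l\qquad(k,l\in[m]).$$

The variable $y$ will be represented in $A_{k(y)}$, and the equation $C$ will be checked in $B_{l(C)}$.

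### Bridges

Consider an incidence in which $y$ is the $h$-th variable of $C$. Write $k=k(y)$, $l=l(C)$ and

$$i=k+2l,\quad j=k+l,\qquad \alpha=2k,\quad \alpha'=2k-1,\quad \beta=b_l,\quad \beta'=b_l-h .$$

Its *bridge* consists of the four cells in rows $u_i,u_i'$ and columns $v_j,v_j'$, all with deadline $K$. Since $(i,j)$ determines $(k,l)$, different bridges have no common cell.

The incidence contributes $\alpha,\beta$ to the palette of $u_i$, and $\alpha',\beta'$ to the palette of $u_i'$. It contributes all four colours to the palettes of $v_j$ and $v_j'$. Two incidences with the same $i$, or with the same $j$, differ in both $k$ and $l$. Their contributions to a palette therefore lie in different groups.

Table I gives the two intended states of a bridge.

TABLE I. *The states of a bridge.*

| $y$ | $u_iv_j$ | $u_iv_j'$ | $u_i'v_j$ | $u_i'v_j'$ | left free at $v_j$ | left free at $v_j'$ |
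|---|---|---|---|---|---|---|
| 1 | $\alpha$ | $\beta$ | $\beta'$ | $\alpha'$ | $\alpha',\beta$ | $\alpha,\beta'$ |
| 0 | $\beta$ | $\alpha$ | $\alpha'$ | $\beta'$ | $\alpha,\beta'$ | $\alpha',\beta$ |

### Stars

A *star* is a set of entries in one row, together with an equally large set of colours from one group. Unless stated otherwise, the deadline of its entries is the largest of these colours. We add columns $v_j'',v_j'''$ with palette $[K]$ and use three kinds of stars.

- *Links.* Order the incidences of each variable $y$ cyclically. Each incidence has a star with colours $A_{k(y)}$. One entry lies in its own column $v'$, and the other in the column $v$ of the next incidence.
- *Absorbers.* Each incidence has a star with colours $\{\beta,\beta'\}$ and entries in $v_j'$ and $v_j''$.
- *Tests.* Each equation $C$, with $l=l(C)$, has a star with colours $\{b_l-|C|,\dots,b_l\}$. It has one entry in the column $v_j$ of each incidence of $C$. It also has a *last entry*, of deadline $b_l-1$, in the column $v_j'''$ of the first incidence of $C$.

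The entries of a star lie in distinct columns. A group has at most $2m$ stars, a column meets at most $2m$ stars, and a star has at most five entries. We can therefore place the stars greedily in $12m$ new rows so that stars in the same row share neither a group nor a column. The palette of such a row is the union of the colour sets of its stars.

There are at most $18m$ rows and $8m$ columns. Pad with empty lines to order $q=18m$ and apply Lemma 2. This gives a matrix $T$ of order $54m$.

### The intended colours

Values of the variables determine *intended colours* as follows.

- Anchor entries take their deadlines, and bridges follow Table I.
- A star entry in $v_j$ or $v_j'$ takes the colour of its group that is left free there.
- The second entry of an absorber takes the other colour of that absorber.
- The last entry of a satisfied test takes $b_l-h$, where the $h$-th variable of the equation is the one equal to 1.

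These colours respect all deadlines and palettes, and they have the following property.

> (∗) Two entries of a line have different intended colours, provided that, if both belong to the same test, its equation is satisfied.

Indeed, in the lines $u,u',v,v'$, different incidences use different groups, and Table I handles each incidence. A column $v''$ or $v'''$ has at most one entry per group. Different stars of a row use different groups. Within a star the claim follows from Table I.

Each palette contains colours from many groups, so a bridge entry has many available colours besides its intended ones. A sum of squares excludes them all at once. Strassen (1987) used a similar splitting of a square into functions of two indices in his work on matrix multiplication.

THEOREM 1. — *From an exact system with $N$ equations one can build, in polynomial time, a matrix of order $n=864\lceil\sqrt N\rceil$ with values in $\{0,\dots,n\}$, and an integer $Z\le z_L$, such that:*

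*(i) $z_I^*=Z$ if and only if the system has a 0-1 solution;*

*(ii) $z_L=z_c^*=Z$ if the system has a nonnegative real solution.*

*Proof.* — A 0-1 solution gives a colouring by (∗), so $z_I^*=Z$ by Lemma 1. Conversely, suppose that $z_I^*=Z$ and take a colouring. By Lemma 2 it respects the palettes, and we may ignore the anchor entries.

Consider the stars of one row in increasing order of their groups. By their deadlines, the entries of the first star can use only its own colours, and they exhaust them. By induction, every star uses exactly its own colours.

Each line $u_i,u_i',v_j,v_j'$ has as many entries as palette colours, so it uses its whole palette. In $v_j$ and $v_j'$, the stars take one of the two palette colours of each group present. Hence, in each of these four kinds of lines, *the bridge entries use each group present in the palette exactly once*.

For a bridge entry with indices $(i,j)$ whose colour lies in the group $G$, define $\varphi(i,j,G)$ by

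$$\begin{aligned}\varphi(i,j,A_k)&=(2j-i-k)^2&&=-4ij+(i+k)^2+4j(j-k),\\ \varphi(i,j,B_l)&=2(i-j-l)^2&&=-4ij+2(i-l)^2+2j(j+2l).\end{aligned}$$

In both cases $\varphi$ equals $-4ij$, plus a function of $(i,G)$, plus a function of $(j,G)$. Its sum over all bridge entries therefore depends only on how often each group is used in each line. So this sum is the same as when every bridge is in state 0, namely zero.

As $\varphi\ge0$, every term vanishes. Each bridge entry thus has its colour in $A_{2j-i}$ or $B_{i-j}$, which are the two groups of its own incidence. Each line of the bridge uses each of these groups once, so the bridge is in one of the states of Table I.

The two entries of a link have different colours only if its two bridges are in the same state. Each variable thus receives a single value. In a test, the colour $b_l$ is used exactly once, and not by the last entry. By Table I, exactly one variable of the equation equals 1. This proves (i).

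For (ii), take a nonnegative solution, whose values necessarily lie in $[0,1]$. Give each entry whose intended colour depends on a single variable $y$ its colours for the values 1 and 0, with weights $y$ and $1-y$. Give the last entry of a test the colour $b_l-h$ with weight $y_h$, the value of the $h$-th variable.

In a test, $b_l$ has weight $\sum_h y_h=1$, and $b_l-h$ has weight $(1-y_h)+y_h=1$. Elsewhere, entries competing for a colour in a line depend on the same variable, and (∗) bounds their total weight by 1. Lemma 1 now applies. □

COROLLARY. — *A 3-SAT formula with $\mu$ clauses can be turned in polynomial time into a matrix of order $O(\sqrt\mu)$ such that $z_I^*=z_c^*$ if and only if the formula is satisfiable.*

*Proof.* — We use the standard passage to one-in-three satisfiability (cf. Schaefer 1978). For the successive occurrences of a Boolean variable, introduce $y_a,\bar y_a$ with $y_a+\bar y_a=1$ and $\bar y_a+y_{a+1}=1$. For a clause with literal occurrences $\ell_1,\ell_2,\ell_3$, introduce four new variables and the equations

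$$\bar\ell_1+w_1+w_2=1,\qquad \ell_2+w_2+w_3=1,\qquad \bar\ell_3+w_3+w_4=1 .$$

These have a 0-1 solution exactly when some literal is true. The result is an exact system with $O(\mu)$ equations. It always has the real solution $y=\bar y=1/2$, $w=1/4$. Apply Theorem 1. □

## 4. SIZE OF THE SEARCH TREE. LOWER BOUNDS

Each node of a search tree has a family of *permitted* modes, and all modes are permitted at the root. The *bound* of a node is the value of (1) over its permitted modes, or $+\infty$ if there is no solution. Two kinds of branching may be mixed freely.

- *Column branching* on a mode $P$. The child $x_P=0$ forbids $P$. The child $x_P=1$ forbids every other mode that meets $P$.
- *$r$-local branching* on a set $R$ of at most $r$ entries. The partitions of $R$ are distributed among the children in any way. A child keeps a permitted mode $P$ if $P\cap R$ is empty or is a part of one of that child's partitions.

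For $r=2$, the second rule is that of Ryan and Foster (1981): two entries travel together or apart.

Suppose that $z_c^*$ and all values are integers, and that $z_c^*<z_I^*$. A node can then be discarded only if its bound exceeds $z_c^*$, even when an optimal schedule is known in advance. Using covering inequalities at the nodes can only lower their bounds.

THEOREM 2. — *There is a constant $\delta>0$ with the following property. For every sufficiently large $n$, there is an $n\times n$ matrix with values in $\{0,\dots,n\}$ and $z_L=z_c^*<z_I^*$ such that, for $2\le r\le\delta n$, every finite tree of column and $r$-local branchings whose leaves all have bounds above $z_c^*$ has at least $2^{\delta n^2/r}$ leaves.*

We encode parity conditions on an expander (Tseitin 1968, Urquhart 1987) and use their local consistency, in the spirit of Grigoriev (2001). The descent through the tree follows the games of Pudlák and Impagliazzo (2000) and of Beyersdorff, Galesi and Lauria (2010). Column branching needs an additional device, because a single mode involves many variables.

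*Proof.* — **Step 1: the matrix.** For every large even $\nu$ there is a cubic graph $H$ on $\nu$ vertices in which every set $U$ of at most $\nu/2$ vertices is left by at least $|U|/6$ edges (Bollobás 1988). Put a bit on each edge. Prescribe the parity of the three bits at each vertex, so that the prescribed parities have an odd sum. These conditions cannot all hold.

For each vertex $p$, introduce four variables $y_{p,\omega}$, one for each assignment $\omega$ of its three bits with the prescribed parity. For each vertex $p$, and for each edge $f=pp'$ with a fixed orientation, impose

$$\sum_\omega y_{p,\omega}=1,\qquad \sum_{\omega(f)=1}y_{p,\omega}+\sum_{\omega(f)=0}y_{p',\omega}=1 .$$

These equations say that each vertex selects one assignment and that neighbours agree. They form an exact system with $N=5\nu/2$ and no 0-1 solution. Build its matrix as in Section 3.

Put $\theta=K/2$, and call $\{2g-1,2g\}$ the *pair* $g$, for $g\in[\theta]$. On $K$ new rows and columns, add a $\theta\times\theta$ array of $2\times2$ squares. The four entries of the square $(a,b)$ have deadline $2g$, where $g\equiv a+b \pmod\theta$. A *spare bit* decides which diagonal of this square has intended colour $2g-1$ and which has $2g$. Each pair has $\theta$ spare bits, whose values form its *pattern*. Property (∗) still holds.

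The order is now $61m$. Take $\nu$ as large as possible with $61m\le n$, and pad with zeros. Then $\nu=\Theta(n^2)$ and $\theta=\Theta(n)$, and $z_I^*>Z$ by Theorem 1. We choose $\delta$ small enough that $r\le\theta/4$.

**Step 2: plausible assignments.** Let $W=\lfloor\nu/25\rfloor$, and let $S$ be a set of at most $W$ bits. Deleting the edges in $S$ from $H$ leaves a *large component*, with more than $\nu/2$ vertices. Otherwise, some union of components would have between $\nu/4$ and $\nu/2$ vertices, and would be left by at least $\nu/24$ edges of $H$.

Let $\Omega_p$ be the set of assignments of all bits that violate the parity at $p$ and nowhere else. Since $H$ is connected, this is a nonempty affine space over $\mathbb F_2$. Its projection on $S$ is the same for every $p$ in the large component, as one sees by flipping the bits along a path that avoids $S$. Call the members of this projection *plausible*. They have three properties.

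- Spare bits are unconstrained.
- The parity holds at every vertex whose three bits lie in $S$, since such a vertex is outside the large component.
- If $S\subseteq S'$ and $|S'|\le W$, restriction maps the plausible assignments of $S'$ onto those of $S$, with fibres of equal size. To see this, take $p$ in the large component for $S'$ and project $\Omega_p$.

Interpret $y_{p,\omega}$ as the statement that the bits at $p$ equal $\omega$. The intended colour of an entry $e$ is then determined by a plausible assignment of a set $D(e)$ of at most five bits. For a test entry, $D(e)$ consists of all bits at the one or two vertices of its equation, so this equation is satisfied. For a bridge, link or absorber entry, it consists of the three bits at the vertex of its variable. It is a single spare bit for an entry of a square, and empty for an anchor entry.

Let $D_g$ be the union of the sets $D(e)$ over all entries that can have an intended colour in pair $g$. A pair meets at most two groups, a group has at most $m$ incidences, and an incidence accounts for at most ten entries. Hence

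$$|D_g|\le100m+\theta\le30\theta .$$

The only spare bits in $D_g$ are those of pair $g$.

For a colour $c$ of pair $g$ and a plausible assignment $\tau$ of a set containing $D_g$, let $P_c(\tau)$ be the set of entries with intended colour $c$. By (∗) this is a mode, and its cost is at most $K+1-c$. The mode determines $c$, through its anchor entries. It also determines the pattern of $g$.

**Step 3: an invariant.** We descend from the root, maintaining a plausible assignment $\sigma$ of a set $S$ with $|S|\le W/2$. For each pair $g$ we also maintain a set $X_g$ of excluded patterns. For large $n$ we have $30\theta+5r\le W/2$, so every set of bits used below has size at most $W$.

A *candidate* of pair $g$ is a mode $P_c(\tau)$, where $c$ belongs to pair $g$ and $\tau$ is a plausible extension of $\sigma$ to $S\cup D_g$ whose pattern for $g$ is outside $X_g$. Extending $\sigma$ or enlarging $X_g$ creates no new candidate. Each pair is either *open* or *closed*, and we maintain three conditions.

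1. Every candidate is permitted at the current node.
2. If $g$ is closed, then $D_g\subseteq S$ and the pattern of $g$ is outside $X_g$.
3. If $g$ is open, then at least $\theta/2$ of its spare bits are outside $S$, and $|X_g|<2^{\theta/5}$.

At the root, $S$ and all $X_g$ are empty and all pairs are open.

*These conditions imply that the bound of the node is at most $Z$.* For each pair $g$, draw a uniform plausible extension $\tau$ of $\sigma$ to $S\cup D_g$. If $g$ is open, its unfixed spare bits have at least $2^{\theta/2-1}>|X_g|$ couples of complementary assignments. Choose a couple whose two patterns both lie outside $X_g$, and overwrite these bits of $\tau$ by one of its two members, each with probability $1/2$.

In all cases $P_{2g-1}(\tau)$ and $P_{2g}(\tau)$ are candidates. Let $x_P$ be the probability that the mode $P$ is produced.

Fix an entry $e$. For every pair $g$ in which $e$ can have an intended colour, the bits of $D(e)$ are distributed as in a uniform plausible extension of $\sigma$ to $S\cup D(e)$. For edge bits this follows from the equal fibres, and an unfixed spare bit remains uniform. This distribution does not depend on $g$, so the probabilities that $e$ receives its various colours sum to 1. Thus $x$ is feasible for (1), and its cost is at most $\sum_c(K+1-c)=Z$.

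Applied at the root, this gives $z_L=z_c^*=Z$. It also shows that the invariant cannot hold at a leaf.

**Step 4: the descent.** Suppose first that the node branches locally on $R$, and put $D(R)=\bigcup_{e\in R}D(e)$. Every plausible extension of $\sigma$ to $S\cup D(R)$ partitions $R$ by intended colour, and so selects a child.

If all extensions select the same child, move there and change nothing. Otherwise, move to a selected child with the fewest leaves, and replace $\sigma$ by an extension that selects it. Call this a *paid* move. It at least halves the number of leaves below us, and it fixes at most $5r$ bits, of which at most $r$ are spare.

Condition 1 is preserved in both cases. Given a candidate $P_c(\tau)$, extend $\tau$ plausibly to $D(R)$. The extension selects our child, and $P_c(\tau)\cap R$ is empty or is one part of the resulting partition.

Suppose next that the node branches on a column $P$. Put $\varepsilon=2^{-\theta/10}$.

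- If $P$ is not a candidate, move to $x_P=0$.
- If $P$ is a candidate of a closed pair, move to $x_P=1$. It is the only candidate of its colour, and $\sigma$ fixes the colours of all its entries. Hence no other candidate meets it.
- If $P=P_c(\tau)$ is a candidate of an open pair $g$, and the child $x_P=1$ has at most a fraction $\varepsilon$ of the current leaves, replace $\sigma$ by $\tau$ and close $g$. Then proceed as in the previous case.
- Otherwise, add the pattern of $P$ to $X_g$ and move to $x_P=0$. Now $P$ is no longer a candidate, and the number of leaves has been multiplied by at most $1-\varepsilon$.

After any move, close every open pair $g$ that violates condition 3. Such a pair still has at least $\theta/2-r\ge\theta/4$ unfixed spare bits, while $|X_g|<2^{\theta/5}+1<2^{\theta/4}$. So $\sigma$ has a plausible extension to $S\cup D_g$ with a pattern outside $X_g$, and we adopt it. This fixes no spare bit of another pair, so one closing never causes another. All three conditions hold again.

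**Step 5: counting.** Let the tree have $2^\lambda$ leaves. There are at most $\lambda$ paid moves. At most $2r\lambda/\theta$ pairs are closed for lack of spare bits, since each of them has had more than $\theta/2$ spare bits fixed by paid moves.

For every other closed pair, the column branchings on its own candidates have multiplied the number of leaves by at most $\varepsilon$. Either one such branching did so alone, or there were at least $2^{\theta/5}=\varepsilon^{-2}$ exclusions, and

$$(1-\varepsilon)^{\varepsilon^{-2}}\le e^{-1/\varepsilon}\le\varepsilon .$$

There are therefore at most $10\lambda/\theta$ such pairs. Altogether, the descent never asks for a set $S$ larger than

$$5r\lambda+30\theta\cdot\frac{(2r+10)\lambda}{\theta}\le365\,r\lambda .$$

If $\lambda\le W/(730r)$, the requirement $|S|\le W/2$ is always met, and the descent reaches a leaf with the invariant intact. This contradicts Step 3. Hence $\lambda>W/(730r)$, where $W=\Theta(n^2)$. □

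## 5. TRAFFIC SUPPORTED ON A TREE

We now regard lines as vertices and entries as edges. Every tree is bipartite, so it is the support of a traffic matrix. In the previous sections the mode lengths were dictated by an anchor. Here the difficulty lies in choosing them.

THEOREM 3. — *Computing $z_I^*$ is strongly NP-hard when the entries form a tree.*

*Proof.* — We reduce from vertex cover (Karp 1972). Let $F$ be a graph on $[K]$, with $K\ge3$ and with minimum vertex cover size $\kappa$. An edge of *level* $k$ will have value $K+1-k$. Form a forest with the following components.

- One vertex carries $K$ pendant edges, one of each level.
- For each edge $ab$ of $F$ with $a<b$, a centre is joined by edges of level $b$ to $b-a+1$ middle vertices. Each middle vertex carries $a$ pendant edges of level $a$.

Every component has at least two leaves. Join the components in a chain by edges of level $K$ between leaves, using no leaf twice. This gives a tree of polynomial size with values at most $K$. We claim that $z_I^*=Z+\kappa$.

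Given a schedule, let $N_k$ be the number of modes that contain an edge of level at most $k$. The cost of the schedule is $\sum_{k=1}^K N_k$, and the first component forces $N_k\ge k$.

Let $ab$ be an edge of $F$ with $a<b$, and suppose that $N_a=a$. The pendant edges at each middle vertex of its component then occupy all these $a$ modes. The edges at the centre need $b-a+1$ further modes, so $N_b\ge b+1$. Hence $\{k:N_k>k\}$ is a vertex cover, and the cost is at least $Z+\kappa$.

Conversely, let $U$ be a minimum vertex cover. Put $n_k=k+1$ for $k\in U$, and $n_k=k$ otherwise. We colour the edges properly, giving each edge of level $k$ a colour at most $n_k$. In the first component, level $k$ takes colour $k$. In the component of $ab$ there are two cases.

- If $a\in U$, give the edges at the centre the colours $1,\dots,b-a+1$. Each middle vertex still has at least $a$ free colours in $[a+1]$ for its pendant edges.
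- If $a\notin U$, then $b\in U$. Give the pendant edges at each middle vertex the colours $1,\dots,a$, and the edges at the centre the colours $a+1,\dots,b+1$.

Each joining edge meets only two other edges, so it can take a colour at most $3\le n_K$. Since $n_k$ is nondecreasing, the resulting schedule has $N_k\le n_k$ for all $k$. Its cost is at most $Z+\kappa$. □

## 6. CONCLUSIONS

(a) With $M\le n^2$ entries, the recursion $\mathrm{opt}(X)=\min\{\|P\|+\mathrm{opt}(X\setminus P)\}$, over nonempty modes $P\subseteq X$, solves the problem in $3^M n^{O(1)}$ operations. By Theorem 2, a search with Minoux's bound and column or Ryan–Foster branching improves the worst-case exponent by at most a constant factor, however the branchings are chosen and however fast the columns are generated.

(b) Theorem 2 concerns exact solution. It does not cover cutting planes or branching on general linear disjunctions. The Corollary applies to all algorithms: for fixed $0<\eta<2$, deciding whether Minoux's bound is exact in time $2^{O(n^{2-\eta})}$ would decide 3-SAT with $\mu$ clauses in time $2^{O(\mu^{1-\eta/2})}$.

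(c) The reduction also applies to full matrices, with or without the requirement of a minimum number of modes. Pad the matrix of Theorem 1 with zeros to order $2n$, and add 1 to every cell. The cost of a schedule becomes its number of modes, which is at least $2n$, plus its cost on the original matrix. Every partial Latin square of order $n$ embeds in a Latin square of order $2n$ (Evans 1960). The value $Z+2n$ is therefore attained exactly when the system has a 0-1 solution, and it is then attained with $2n$ modes.
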